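# The Shortest Connection Game on a Fixed Number of Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Shortest Connection Game two players take turns in extending two walks until the walks meet. No edge is used twice, and each player pays for its own edges. We prove that deciding the subgame perfect outcome is strongly PSPACE-complete on directed multigraphs with a fixed (large) number of vertices, even if only one bundle of parallel edges carries different costs. With twelve such bundles and costs written in binary, it is PSPACE-hard to find even an approximate subgame perfect equilibrium, for any approximation factor. Exact and approximate hardness also hold for simple undirected graphs and for directed cactus graphs, in both cases of bounded treedepth.

On the positive side, security levels, a cheapest connection and a Nash equilibrium can be computed in polynomial time on directed multigraphs with any fixed number of vertices. On these graphs the difficulty is therefore caused by subgame perfection.

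*Keywords:* shortest path problem, subgame perfect equilibrium, computational complexity, multigraph

## 1. Introduction

Shortest Connection Game was introduced by Darmann, Pferschy and Schauer [3]. It is played on a graph $G=(V,E)$ with nonnegative integer edge costs. Player $A$ starts in a vertex $s$ and player $B$ in a vertex $t$. Beginning with $A$, the players alternately traverse one edge and pay its cost. The game is over when a player enters a vertex that the opponent has visited. Passing is not allowed, and two restrictions apply.

> **(R1)** A move is legal only if the game can still be completed afterwards.
>
> **(R2)** No edge is traversed twice.

We assume that a complete play exists. A third restriction is imposed only where we say so.

> **(R3)** No player visits a vertex twice.

The game models a negotiation in which vertices are offers and a cost is the effort of turning one offer into another. The main question of [3] is which restrictions on the graph make the equilibrium computable in polynomial time.

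We show that even fixing the number of vertices does not suffice. Call the set of all edges from one vertex to another a *bundle*. On a fixed vertex set, an instance is just a constant number of lists of costs, one per bundle. If the players always took the cheapest unused edge of a bundle, it would suffice to count used edges, and the problem would be easy. However, a player may take an expensive edge now in order to keep a cheap one as a threat. This effect can encode arbitrary quantified Boolean formulas.

### 1.1. Game Theoretic Setting

A *history* is a sequence of legal moves. The *remaining cost* of a player at a history is the amount it pays from then on. For $\rho\ge1$, a pure strategy profile is **$\rho$-perfect** if at every history the remaining cost of the player to move is at most $\rho$ times the remaining cost it could obtain by changing its own strategy.

The $1$-perfect profiles are the subgame perfect equilibria. As in [3], *spe-conn* is the play obtained by backward induction when ties are broken in favour of the opponent. None of our hardness results depends on this tie-breaking rule.

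**Example 1.** Take two parallel edges $(s,a)$ of costs $1$ and $3$, together with the following edges.

| edge | $(a,s)$ | $(a,m_0)$ | $(s,m_1)$ | $(t,m_0)$ | $(t,b)$ | $(b,c)$ | $(c,m_0)$ | $(c,m_1)$ |
|---|---|---|---|---|---|---|---|---|
| cost | 5 | 0 | 2 | 1 | 0 | 0 | 2 | 0 |

Player $A$ must start by moving to $a$. Then $B$ can go to $m_0$ at cost $1$, and $A$ follows for free. Alternatively, $B$ can go to $b$, which forces $A$ back to $s$. There $A$ compares $(s,m_1)$ with the remaining parallel edge, and $B$ pays $0$ or $2$, respectively.

If $A$ starts with the edge of cost $1$, then $B$ goes to $b$ and $A$ pays $8$ in total. If $A$ starts with the edge of cost $3$, then $B$ goes to $m_0$ and $A$ pays $3$.

We study the following decision problem.

> **Shortest Connection Game**
>
> **Input:** A graph with edge costs, vertices $s,t$, and bounds $C_A,C_B$.
>
> **Question:** Are the costs of $A$ and $B$ in *spe-conn* at most $C_A$ and $C_B$, respectively?

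The problem is in PSPACE by a depth-first search of the game tree [3], and such a search also tests (R1).

We call a class of instances **robustly hard** if there is a polynomial time algorithm with the following properties. It maps a quantified Boolean formula $\Phi$ and an integer $\rho\geq1$, given in binary, to an instance of the class and an integer $K$. In every $\rho$-perfect profile of this instance, $A$ pays less than $K$ if and only if $\Phi$ is true. For $\rho=1$ all costs are polynomially bounded.

Evaluating $\Phi$ is PSPACE-complete [11]. On a robustly hard class the decision problem is therefore strongly PSPACE-complete. With binary costs, computing the play of some $\rho$-perfect profile is PSPACE-hard for every $\rho$.

### 1.2. Related Literature and Our Contribution

Darmann et al. [3] proved PSPACE-completeness for directed bipartite graphs and strong NP-hardness for acyclic graphs and cactus graphs. They gave polynomial algorithms for trees and, under (R3), for cactus graphs. They did not treat undirected graphs. The same authors studied a related game with a single token [4].

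The closest games without costs are Geography [10] and its partizan versions [6]. Undirected Partizan Edge Geography was recently shown to be PSPACE-complete [9], and width parameters are studied in [1, 7]. All these games are polynomial on multigraphs with a fixed number of vertices, because parallel edges are interchangeable. The existence of a subgame perfect equilibrium within given cost bounds is PSPACE-complete for quantitative reachability games [2], where the graph and the set of players belong to the input.

We prove that, for a suitable constant $k$, the following classes are robustly hard:

- directed multigraphs with at most $k$ vertices (Theorem 4);
- simple undirected graphs that become a matching after deleting at most $k$ vertices (Theorem 4);
- directed cactus graphs consisting of a path and attached cycles, each of length at most $k$ (Theorem 6);
- under (R3), simple directed graphs with at most $k$ classes of twin vertices (Corollary 7).

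For exact equilibria on a fixed number of vertices we find the precise threshold. The problem is polynomial if every bundle has a single cost (Theorem 8), and PSPACE-complete if one bundle is exempted (Theorem 5). A Nash equilibrium can be found in polynomial time for arbitrary costs (Theorem 8).

Three ideas come from earlier work. Commitment through sunk costs is classical, see Dixit [5]. Our objections follow the mechanism of Moore and Repullo [8], in which a challenged player is fined and then faces a choice that reveals the truth. Synchronizing the players by cycle lengths appears in the cactus reduction of [3].

## 2. Hardness Results for Card Games

### 2.1. Card Games

A *card game* is given by a finite set of *decks* and a finite directed graph, the *control*. Its vertices form the set $Q$ of *states*, and its arcs are called *moves*. Every state is owned by $A$ or $B$. There is a start state $q_0$ and an end state $f$, which is the only state without an outgoing move. A move is *forced* if it is the only move leaving its state.

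Some states of $A$ are *draw states*. A draw state has exactly two moves: a *draw* from one specified deck, and *resignation*, after which only forced moves lead to $f$. Every directed cycle of the control must contain a draw.

An *instance* places $N$ cards with positive integer values face up in the decks. It also assigns a nonnegative integer *fine* to every move other than a draw. The *fee* of a move is $2$ plus its fine.

The owner of the current state selects a move and pays its fee. In a draw, which requires a nonempty deck, $A$ also removes a card of its choice from the deck and pays its value. We define $\rho$-perfect profiles as before. A play has fewer than
$$T=|Q|(N+1)$$
moves. So, apart from cards and fines, a player pays at most $\Lambda=2T$.

By subdividing moves and inserting forced moves, we can ensure the following *normal form*.

> **(N1)** Owners alternate along moves, $A$ owns $q_0$, and $B$ owns $f$. Ignoring directions, the control has no cycle of length less than five.
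>
> **(N2)** Every draw $q_3\to q_4$ lies on a *draw path* $q_1\to q_2\to q_3\to q_4\to q_5$. The draw paths are disjoint. Their states have indegree one and, except for $q_3$, outdegree one. No move incident with a draw path has a fine.
>
> **(N3)** Every play ends with the same two forced moves $f_2\to f_1\to f$, which have no fines. None of $q_0,f_2,f_1,f$ lies on a draw path.

We always assume that this has been done, and $T$ and $\Lambda$ refer to the enlarged control. We say that $A$ *is asked to draw* when the play enters a draw state. Throughout,
$$\Phi=\exists x_1\forall x_2\exists x_3\cdots:\ C_1\wedge\dots\wedge C_m$$
has $n$ variables, and no clause contains complementary literals.

### 2.2. Approximate Equilibria with Twelve Decks

**Theorem 1.** *There is a fixed card game with twelve decks whose instances form a robustly hard class.*

**Proof.**

**Part 1: The Cards.** The decks are $(\pi,z)$ with $\pi,z\in\{0,1\}$, the decks $(\pi,\ast)$ with $\ast\in\{+,-,\circ\}$, and two decks $\#$ and $\dashv$. We list the cards in increasing order of value. This list is a word over the twelve deck names.

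The word has one *block* for each clause $C_j$, followed by a single $\dashv$. A block consists of $n$ *cells* followed by $\#$. With $\pi=i\bmod 2$, cell $i$ is
$$(\pi,0)\ (\pi,1)\ (\pi,\ast),$$
where $\ast$ is $+$, $-$ or $\circ$ according as $x_i$ occurs positively, negatively or not at all in $C_j$. The first two cards are the *$0$-card* and the *$1$-card* of the cell. However many of these are deleted, adjacent letters of the word remain different.

The $r$-th card has value $V_r$, where $V_0=0$ and $V_{r+1}=\rho(V_r+\Lambda)+1$. Put
$$S=\Lambda+\sum_{r=1}^N V_r,\qquad K=\rho S+1,\qquad K'=\rho(K+\Lambda)+1.$$
These numbers have polynomially many bits, and they are polynomially bounded for $\rho=1$.

Consider the following conditions on a word obtained by deleting $0$-cards and $1$-cards.

- $\mathcal L_\pi$, for $\pi\in\{0,1\}$: No cell misses two cards. In each block, the cells missing a card form a nonempty prefix whose length has parity $\pi$.
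- $\mathcal L_{\rm fin}$: Every cell misses exactly one card. Every block has a $+$ cell missing its $1$-card or a $-$ cell missing its $0$-card.

Each condition is tested by a deterministic finite automaton that does not depend on $\Phi$.

**Part 2: The Control.** Resigning costs $A$ the fine $K$. The game proceeds in rounds $i=1,2,\dots$, and the control remembers $\pi=i\bmod2$ but not $i$.

In round $i$ a bit $z_i$ is chosen, by $A$ if $i$ is odd and by $B$ otherwise. Then $A$ is asked to draw from deck $(\pi,z_i)$, and may repeat this as often as it likes. Finally $A$ says "finish" or "continue". After "finish" an audit for $\mathcal L_{\rm fin}$ starts. After "continue", $B$ chooses between the next round and an audit for $\mathcal L_\pi$.

An *audit* repeats the following step. Player $A$ announces a deck $d$ different from the deck of the previous announcement. We call the announcement *true* if $d$ contains the cheapest of all remaining cards. Player $B$ has two kinds of reply.

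- $B$ *accepts*. Then $A$ is asked to draw from $d$, and the automaton reads $d$. If $d$ is $\dashv$, the game ends. If the automaton then accepts, we say that *$A$ wins*, and $B$ pays the fine $K$. Otherwise $A$ pays the fine $K$.
- $B$ *objects* and names a deck $d'\ne d$. First $A$ pays the fine $K$. Next $A$ selects $d$ or $d'$ and is asked to draw from it. If $A$ has drawn from $d$, then $B$ pays the fine $K'$. The game ends.

This control is finite and independent of $\Phi$ and $\rho$. Every directed cycle contains a draw.

**Observation 1.** *Suppose that at the start of round $i\le n+1$ the missing cards are exactly the $z_l$-cards of the cells with index $l$, for all $l<i$. After the round, $\mathcal L_\pi$ holds if and only if $i\le n$ and $A$ has drawn exactly the $z_i$-cards of the $m$ cells with index $i$. Condition $\mathcal L_{\rm fin}$ holds if and only if, in addition, $i=n$ and $z_1,\dots,z_n$ satisfy all clauses.*

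Indeed, under either condition $A$ has drawn nothing from a cell with index below $i$. Since $A$ has drawn something, $i\le n$. The cells with index $i+1$, if they exist, are intact because they have the wrong parity. Hence $\mathcal L_{\rm fin}$ forces $i=n$ and the stated draws. Under $\mathcal L_\pi$ the prefix in each block has length $i-1$ or $i$, and its parity forces length $i$. The converse statements are clear.

**Part 3: The Reduction.** Let $\sigma$ be a $\rho$-perfect profile.

Consider an objection at which the cheapest remaining card, of value $V_r$, lies in $d$ or $d'$. After paying its fine, $A$ can draw this card at remaining cost at most $V_r+\Lambda$. Every other continuation costs at least $\min\{V_{r+1},K\}>\rho(V_r+\Lambda)$. So under $\sigma$ player $A$ draws the cheapest card.

It follows that under $\sigma$ player $B$ never objects to a true announcement. Doing so would cost at least $K'$, whereas never objecting again costs at most $K+\Lambda<K'/\rho$.

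*Case 1: $\Phi$ is true.* Consider the following strategy of $A$. It chooses its bits by a winning strategy for $\Phi$, draws as in Observation 1, and finishes after round $n$. In an audit it always announces and draws the cheapest card.

Against $\sigma$ this strategy meets no objection and wins, at cost at most $S$. Therefore $A$ pays at most $\rho S<K$ under $\sigma$.

*Case 2: $\Phi$ is false.* Consider the following strategy of $B$. It chooses its bits so as to falsify a clause, and starts an audit as soon as $\mathcal L_\pi$ fails. It objects to the first false announcement and names the deck of the cheapest card.

By Observation 1, any audit in the resulting play starts with a word that violates the audited condition. If $A$ makes a true announcement but draws a card other than the cheapest, its next announcement is false, since it must name a different deck. Thus, if all announcements up to $\dashv$ are true, the automaton reads the actual word and rejects it. If an announcement is false, $B$ objects and $A$ draws from $d'$. If $A$ resigns, $B$ is not fined either.

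This strategy therefore costs $B$ at most $\Lambda$ against $\sigma$, so $B$ pays at most $\rho\Lambda<K$ under $\sigma$. Consequently $A$ does not win under $\sigma$. Every other ending costs $A$ at least $K$. ∎

### 2.3. Exact Equilibria with One Deck

**Theorem 2.** *There is a fixed card game with one deck with the following property. From $\Phi$ one can compute in polynomial time an instance with polynomially bounded values and fines, and an integer $K$, such that in every subgame perfect equilibrium $A$ pays less than $K$ if and only if $\Phi$ is true.*

**Proof.**

**Part 1: A Walk.** We adapt Schaefer's construction for Geography [10]. By repeating clauses, assume $m=2^g$ with $g\ge1$. The directed graph $H$ has arcs $v_{i-1}\to\ell\to v_i$ for $1\le i\le n$ and $\ell\in\{x_i,\bar x_i\}$. A complete binary out-tree with root $v_n$ has the clauses as its leaves. Each clause has an arc to each of its literals.

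A token starts in $v_0$. In round $\tau=1,\dots,R$, where $R=2n+g+2$, player $B$ names a bit $z$. Then $A$ must move the token along an unused arc into a set $X_{\tau,z}$, defined as follows.

- For even $i$, $X_{2i-1,0}=\{x_i\}$ and $X_{2i-1,1}=\{\bar x_i\}$.
- In the $g$ rounds inside the tree, the two sets consist of the left and of the right children.
- All other sets equal $V(H)$.

Regard the literals passed in the first $2n$ rounds as false. Then $A$ can ensure that all $R$ rounds are completed if and only if $\Phi$ is true.

**Part 2: The Cards.** Number the vertices of $H$ by $1,\dots,\nu$ and put $h(j)=j+2\nu j^2$. The number $h(j)+h(j')$ determines $j+j'$ and $j^2+j'^2$, and hence the unordered pair $\{j,j'\}$. Let
$$\eta=h(\nu),\qquad W=10\eta,\qquad F_z=3(z+1)(R+1)W.$$
The deck contains

- an *arc card* of weight $W+h(v)-h(u)$ for each arc $(u,v)$;
- a *check card* of weight $F_z-\tau W-h(v)+h(v_0)$ for each $\tau$, $z$ and $v\in X_{\tau,z}$.

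The value of a card is $4\Lambda$ times its weight. Let $\Omega_0$ be the total weight of all cards, so that $\Omega_0>F_1$. Let $\Omega$ denote the total weight drawn so far, and put $K=4\Lambda(\Omega_0+1)$.

**Part 3: The Control.** Resigning costs $A$ the fine $K$. In each round $B$ names a bit $z$. Player $A$ is asked to draw and must assert $\Omega\le RW+\eta$. Then $A$ says "finish" or "continue". After "finish", $A$ must assert $\Omega\ge RW-\eta$, and an audit follows. After "continue", $B$ chooses between the next round and an audit.

In an audit $A$ is asked to draw once more, and must assert $\Omega\ge F_z$ and then $\Omega\le F_z$. After that *$A$ wins*, and $B$ pays the fine $2K$.

Player $B$ may object to any assertion. For $\Omega\ge\theta$ put $\theta'=\theta-\frac12$, and for $\Omega\le\theta$ put $\theta'=\theta+\frac12$. After an objection, $A$ pays the fine $K$ and chooses one of two options.

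1. It pays the fine $4\Lambda(\Omega_0-\theta')$. This counts as the answer "$\Omega<\theta'$".
2. It draws as often as it likes and then declares the deck empty. This counts as the answer "$\Omega>\theta'$".

Player $B$ then pays the fine $3K$ if the answer confirms the assertion, and $K$ otherwise. After option 2, $B$ may instead *dispute* the declaration. In that case $A$ pays another fine $K$ and is asked to draw. Player $B$ pays no fine if $A$ draws, and $4K$ if $A$ resigns. In all these cases the game ends.

The thresholds appear only in the fines, so the control is fixed.

**Part 4: The Reduction.** Fix a subgame perfect equilibrium $\sigma$. We analyze an objection backwards.

After a dispute, $A$ draws if and only if the deck is nonempty. Hence $B$ disputes exactly the false declarations. In option 2, player $A$ therefore empties the deck and pays $4\Lambda(\Omega_0-\Omega)$, since anything else costs at least $K$. This amount differs from the fine of option 1 by at least $2\Lambda$, so $A$ gives the correct answer. Consequently $B$ never objects to a true assertion, because never objecting costs at most $2K+\Lambda<3K$.

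*Case 1: $\Phi$ is true.* Player $A$ can draw the arc cards of a successful walk, finish after round $R$, and draw the appropriate check card in the audit. When the token is in $v$ after $\tau$ rounds, we have $\Omega=\tau W+h(v)-h(v_0)$. So all assertions are true and $A$ pays less than $K$. The same bound then holds under $\sigma$.

*Case 2: $\Phi$ is false.* Suppose the first $\tau-1<R$ cards describe a legal walk ending in $u$, and $B$ names $z$. If $A$ now draws a check card, the assertion $\Omega\le RW+\eta$ is false.

Suppose instead that $A$ draws the card of an arc $(u',v')$, and that one further card brings $\Omega$ to $F_z$. That card must be a check card, say for $(\tau',z',v)$, and
$$F_{z'}-F_z+(\tau-\tau')W+h(u)+h(v')-h(u')-h(v)=0.$$
The sizes of the terms force $z'=z$ and $\tau'=\tau$. Since $u'\ne v'$, the property of $h$ gives $u'=u$ and $v'=v\in X_{\tau,z}$. Thus all assertions of the round and of an audit can be true only if the card drawn in the round is a legal move. Moreover, finishing after fewer than $R$ legal moves involves a false assertion.

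Let $B$ follow a winning strategy for the walk and start an audit at the first illegal move. Let it object to the first false assertion and follow $\sigma$ from then on. Against $\sigma$ this costs at most $K+\Lambda<2K$. Hence $A$ does not win under $\sigma$, and so pays at least $K$. ∎

## 3. Hardness Results for Shortest Connection Game

Fix $\rho$ and an instance $\Gamma$ of a card game. Let $U$ be the total value of the cards plus $T$ times the largest fee, so that no player pays more than $U$ in $\Gamma$. Put $M=\rho U+1$. An *option* in $\Gamma$ is a move, together with a card if the move is a draw.

**Lemma 3.** *Let $\sigma$ be a $\rho$-perfect profile of an instance of Shortest Connection Game. Suppose that certain histories, called regular, represent histories of $\Gamma$, and that the empty history represents the empty history. Assume the following at every regular history that represents an unfinished play.*

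- *(S1) The same player is to move in both games. Every option in $\Gamma$ has a copy, that is, a legal edge after which the next regular history represents the result of that option.*
- *(S2) If from here on only copies are chosen at such histories, and $\sigma$ is followed at all other histories, then the player to move has the same remaining cost in both games.*
- *(S3) Every legal edge other than a copy, followed by $\sigma$, costs this player at least $M$.*

*Then the cost of $A$ under $\sigma$ equals its cost under some $\rho$-perfect profile of $\Gamma$.*

**Proof.** We show by backward induction that $\sigma$ always chooses copies. A copy exists by (S1). By induction and (S2), it leads to a remaining cost of at most $U$. Every other edge costs at least $M>\rho U$.

Now select one regular representative for each history of $\Gamma$, starting from the empty history. To extend a representative by an option, use the edge chosen by $\sigma$ if it is a copy of that option, and any copy otherwise. Then follow $\sigma$ to the next regular history.

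The choices of $\sigma$ at the representatives define a profile of $\Gamma$. By (S2), its play and every unilateral deviation from it lift to Shortest Connection Game with the same remaining cost for the player to move. Hence this profile is $\rho$-perfect. ∎

### 3.1. Multigraphs of Fixed Order and Undirected Graphs

**Theorem 4.** *There is a constant $k$ such that the following classes are robustly hard:*

*(a) simple undirected graphs that become a matching after deleting at most $k$ vertices;*

*(b) directed multigraphs with at most $k$ vertices in which all but twelve bundles have a single cost.*

**Proof.** We apply Lemma 3 to the instances of Theorem 1, beginning with (a).

**Part 1: Construction of Graph $G$.** Add to the control a dummy state $q_*$ of $B$ with a move to $q_0$. Every state $y\ne f$ gets a *hub* $\lambda(y)$, which belongs to the player who does not own $y$. All draw paths of a deck $d$ share the two hubs $\lambda(q_2)=d^-$ and $\lambda(q_4)=d^+$. Every other hub is *private* to its state.

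An ordered pair of hubs is *admissible* if it equals $(\lambda(y),\lambda(z))$ for a move $y\to z$ with $z\ne f$. A *link of price $c$* is a path with two new inner vertices and edge costs $c-1,0,1$. The graph contains

- for all consecutive moves $x\to y\to z$ such that $z\ne f$ and $y\to z$ is not a draw, $T$ links from $\lambda(x)$ to $\lambda(z)$ whose price is the fee of $y\to z$;
- for each card of a deck $d$, a link from $d^-$ to $d^+$ whose price is $2$ plus the value of the card;
- a *final path* from $\lambda(f_2)$ to $\lambda(f_1)$, consisting of two edges of cost $1$;
- for each non-admissible pair $(h,h')$ of hubs of different players, a *trap*: a new vertex joined to $h$ at cost $0$, to $h'$ at cost $M$, and to a new leaf at cost $0$.

Let $s=\lambda(q_*)$, and let $t$ be a new vertex joined to $\lambda(q_0)$ at cost $0$. Apart from the inner vertices of the links, which induce a matching, the number of vertices depends only on the control.

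**Part 2: The Reduction.** We say that the game is in *position* $(h,h')$ if the player to move is in $h$, the opponent is one forced step before $h'$, and neither has entered a trap or the final path. The game starts in position $(\lambda(q_*),\lambda(q_0))$. If the player to move takes a link from $h$ to $h''$, the next position is $(h',h'')$.

**Observation 2.** *In an admissible position, entering a trap costs the player to move at least $M$. In a non-admissible position, every $\rho$-perfect profile makes the opponent pay at least $M$.*

Entering a trap through its expensive edge costs $M$ at once. Suppose that in position $(h,h')$ the player enters the trap of a pair $(h,h'')$ through its free edge. The opponent then arrives in $h'$. The player must either pay $M$ or go to the leaf, where it has no further move.

By (R1), the leaf is legal only if the opponent can then reach a vertex visited by the player in one step. The only visited vertex that could be adjacent to $h'$ is the trap vertex. So the leaf is legal exactly if $h''=h'$, and in that case the opponent must pay $M$.

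In an admissible position the trap of $(h,h')$ does not exist, which proves the first statement. In a non-admissible position this trap gives the player remaining cost $0$. Every other continuation has positive cost, because links and the final path have positive costs at both ends. A $\rho$-perfect profile must therefore use this trap and its leaf. This proves Observation 2.

**Observation 3.** *Let $x\to y$ be a move with $y\ne f$.*

*(i) If a link joins $\lambda(x)$ to $h$ and $(\lambda(y),h)$ is admissible, then $h=\lambda(z)$ for a move $y\to z$.*

*(ii) Let $y\to z$ be a move with $z\neq f$. If it is a draw, the links between $\lambda(x)$ and $\lambda(z)$ are those of the cards of its deck. Otherwise all these links have the fee of $y\to z$ as their price.*

Statement (i) is clear if $\lambda(y)$ is private. There are two other cases.

- If $y=q_2$, then $x=q_1$ and $h$ is the hub of a draw state. The links at $\lambda(q_1)$ lead to $\lambda(q_3)$ or to hubs of states two moves before $q_1$. The latter are not draw states: two moves after a draw state, the play has reached the end of that draw path or $A$ has resigned.
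- If $y=q_4$, then $x=q_3$ and $h$ is the hub of the last state of a draw path. The links at $\lambda(q_3)$ lead to $\lambda(q_5)$, to $\lambda(q_1)$, or to the hub of a state after resignation. Only the first is possible.

For (ii), note that by (N2) two states with shared hubs are two moves apart only if they are $q_2$ and $q_4$ of one draw path. Links with exactly one shared end come from moves incident with a draw path, so they all have price $2$. By (N1), two private hubs are linked on account of at most one pair of consecutive moves. This proves Observation 3.

A history of $\Gamma$ with last move $x\to y$, $y\ne f$, is now represented in position $(\lambda(x),\lambda(y))$. The copies of its options are the unused links described in (ii). Card links are used only in draws, and the other links never run out.

The copy of $f_1\to f$ is the final path. While $A$ traverses it, $B$ arrives in $\lambda(f_1)$, and the game ends there. Since every history of $\Gamma$ can be completed, all copies are legal. This gives (S1) and (S2).

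By (i), a link that is not a copy leads to a non-admissible position. Observation 2 therefore gives (S3), and (a) follows.

For (b), orient the links and the final path in the direction in which they were defined. Orient the edge at $t$ away from $t$. In each trap, direct the two edges at the hubs towards the trap vertex, and the third edge towards the leaf. Finally, identify corresponding inner vertices of links with the same start and the same end.

The number of vertices is now constant. A player who enters a link must still follow it to its end, and can do so because its three bundles have equal size. Entering a wrong trap has become illegal, and the rest of the argument is unchanged. Only the first bundle on the way from $d^-$ to $d^+$ can contain different costs, for each deck $d$. ∎

Applying the construction of (b) with $\rho=1$ to the instances of Theorem 2 gives the next result.

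**Theorem 5.** *There is a constant $k$ such that Shortest Connection Game is strongly PSPACE-complete for directed multigraphs with at most $k$ vertices in which all bundles but one have a single cost.*

### 3.2. Cactus Graphs

In a cactus graph every edge lies on at most one cycle of the underlying undirected graph. Traps are then no longer available. Instead, we store the state of the control in the time lag between the players.

**Theorem 6.** *There is a constant $k$ such that the following class is robustly hard: simple directed cactus graphs that consist of an oriented path of length at most $k$ and of directed cycles of length at most $k$, each attached to one of four vertices of the path.*

**Proof.** We again apply Lemma 3 to the instances of Theorem 1.

**Part 1: Codes.** Number the decks and the states that are not targets of draws by $1,\dots,\nu$, and put $\omega=10^\nu$. We define *codes* $\delta$ of states and *lengths* $\ell$ as follows.

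- A state $q$ with number $i$ has code $\delta(q)=10\omega+10^i$.
- A deck $d$ with number $i$ has length $\ell_d=20\omega+10^i$.
- For a draw $q_3\to q_4$ from $d$, put $\delta(q_4)=\ell_d-\delta(q_3)$.
- Every other move $\theta=(q\to q')$ has length $\ell_\theta=\delta(q)+\delta(q')$.

The *types* of a player are its moves other than draws and, for $A$, the decks. The codes are distinct and lie in $[9\omega,11\omega]$, and the lengths lie in $[18\omega,22\omega]$. Hence all codes and all numbers $\ell_\theta-\delta(q)$ lie in $I=\{7\omega,\dots,13\omega\}$.

**Observation 4.** *Let $\theta$ be a type and $u$ a state of one player, and let $u'$ be a state of the other. Then $\ell_\theta=\delta(u)+\delta(u')$ if and only if $u\to u'$ is the move $\theta$ or a draw from the deck $\theta$.*

The condition is clearly sufficient. Conversely, after cancelling $20\omega$ the equation is a relation between powers of ten with coefficients of absolute value at most six. It must therefore hold formally, with the codes of the numbered states and the lengths of the decks treated as independent variables.

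This gives the claim at once, unless $\theta$ is a move $q_4\to q_5$ following a draw from some deck $d$. In that case $u$ is the target of a draw from $d$, say with source $\tilde q_3$, and
$$\delta(q_5)+\delta(\tilde q_3)=\delta(u')+\delta(q_3).$$
As $q_5\ne q_3$, we get $u'=q_5$ and $\tilde q_3=q_3$, so $u=q_4$. This proves Observation 4.

Let $D_1,\dots,D_r$ be the following numbers:

- all $\delta\in I$ that are not the code of a state of $A$;
- all $-\delta$ such that $\delta\in I$ is not the code of a state of $B$;
- the number $-\delta(f)$.

Put $Y=2^{r+1}$ and $Z=(r+2)Y$.

**Part 2: Construction of Graph $G$.** Take a path $s\to a^*\to m^*$. Add a path with $Z\delta(q_0)$ edges from $t$ to a vertex $b$, an edge $(b,b^*)$, and a path with $Y+1$ edges from $b^*$ to $m^*$. The *hubs* of $A$ and $B$ are $s$ and $b$. Edges have cost $0$ unless stated otherwise.

For each move $\theta$ other than a draw, attach $T$ cycles of length $Z\ell_\theta$ to the hub of its owner. The first edge of each costs the fee of $\theta$. For each card of a deck $d$, attach to $s$ a cycle of length $Z\ell_d$ whose first edge costs $2$ plus the value of the card. We call all these cycles *petals*.

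For $i=1,\dots,r$, attach a cycle of length $\alpha_i$ to $a^*$ and a cycle of length $\beta_i$ to $b^*$, where
$$\alpha_i=Z(20\omega+D_i)+2^i+Y,\qquad \beta_i=20\omega Z+2^i.$$
If $D_i>0$, one edge of the cycle at $b^*$ costs $M$. If $D_i<0$ and $D_i\ne-\delta(f)$, one edge of the cycle at $a^*$ costs $M$. All lengths depend only on the control.

**Part 3: The Reduction.** The players can meet only in $m^*$, which has no outgoing edge. So in a complete play $A$ makes as many moves as $B$, or one more. All walks from $s$ or $t$ to $m^*$ have even length, so the two lengths are equal.

Suppose the players leave their hubs for good after $Z\tau_A$ and $Z\tau_B$ moves. Let $J_A$ and $J_B$ be the index sets of the cycles they use at $a^*$ and $b^*$. Equality of the lengths gives
$$Y(|J_A|-1)+\sum_{i\in J_A}2^i-\sum_{i\in J_B}2^i\equiv0\pmod Z.$$
The left side has absolute value less than $Z$, and both sums are less than $Y$. Hence $J_A=J_B=\{i\}$ for some $i$. The lengths are then equal if and only if
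$$\tau_B-\tau_A=D_i.\tag{1}$$

Say that a player *decides with lag $\delta$* if it is about to move from its hub after $Z\tau$ moves, while the opponent will next be in its own hub after $Z(\tau+\delta)$ moves. Initially $A$ decides with lag $\delta(q_0)$. A player deciding with lag $\delta\in I$ has two kinds of choice.

- It enters a petal of type $\theta$. Then the opponent decides next, with lag $\ell_\theta-\delta$.
- It leaves its hub for good. By (1) the opponent must leave on arrival, since one more petal would make $|\tau_B-\tau_A|$ exceed $13\omega$. Leaving is therefore legal exactly if $\delta$ (for $A$) or $-\delta$ (for $B$) is one of the $D_i$. All later moves are then forced, and the leaving player pays nothing more.

We represent the state $q$ by its owner deciding with lag $\delta(q)$. The copies are the petals of the available options, by Observation 4. At $f$, player $B$ can leave at cost $0$, while every petal has positive cost. So $B$ leaves in every $\rho$-perfect profile, and neither player pays anything more. This gives (S1) and (S2).

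At a state $q\ne f$, leaving is illegal. By Observation 4, a petal that is not a copy gives the opponent a lag in $I$ that is not the code of any of its states. The opponent then leaves, since this is its only choice of cost $0$. The player who entered the petal pays $M$. This gives (S3). ∎

Two vertices are *twins* if they have the same in-neighbours and the same out-neighbours.

**Corollary 7.** *Impose (R3). For some constant $k$, the simple directed graphs with at most $k$ twin classes form a robustly hard class, even if the cost of an edge depends only on its head.*

**Proof.** In the graph of Theorem 6, identify corresponding inner vertices of petals of the same type. A player who enters a petal still returns after the same number of moves and at the same cost, so the proof remains valid. The resulting multigraph has a constant number of bundles.

Now take one vertex for each edge of this multigraph, and merge the two vertices of the edges entering $m^*$. Join $e$ to $e'$ if $e'$ starts where $e$ ends. Add two start vertices, joined to the edges leaving $s$ and $t$, respectively. Entering the vertex $e$ costs as much as traversing the edge $e$ did.

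Walks without repeated edges become simple paths, and the players can meet only in the merged vertex. So the game is unchanged, and the edges of each bundle have become twins. ∎

## 4. Polynomial Algorithms for a Fixed Number of Vertices

The *security level* of a player at a history is the least remaining cost it can guarantee against every strategy of the opponent. By computing a profile we mean computing its next move after any given history. Running times count arithmetic operations.

**Theorem 8.** *Let $G$ be a directed multigraph with $k$ vertices and at least two edges.*

*(a) The legality of a move, a play of minimum total cost, the security levels and a pure Nash equilibrium can be computed in time $|E|^{O(k^2)}$.*

*(b) If every bundle has at most $d$ different costs, spe-conn can be computed in time $|E|^{O(k^2d)}$.*

*(c) If all costs are at most $C$, where $C\ge2$, and $0<\varepsilon\le1$, then a $(1+\varepsilon)$-perfect profile can be computed in time $|E|^{O(k^2\varepsilon^{-1}\log C)}$.*

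**Proof.** (a) A *configuration* consists of the two current vertices, the player to move, the two sets of visited vertices, and the number of used edges in each bundle. There are $|E|^{O(k^2)}$ configurations, and the moves form an acyclic graph on them. Legality is a reachability question in this graph.

In any play each bundle is used by at most one player, since otherwise both would have visited its tail and the game would be over. For a fixed sequence of bundles, a player therefore pays least by always taking a cheapest unused edge. The opponent's choices within its bundles affect neither this cost nor the legal moves.

Hence, starting from any history, we may assume cheapest choices when minimizing the total cost or computing a security level. The cost of the next move then depends only on the configuration and the bundle. Backward induction over configurations gives the values. For each player it also gives a *safe* strategy, which guarantees that player's security level from every history, and a *punishing* strategy, which forces the opponent to pay at least the opponent's security level.

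We now use the standard threat construction, see [12]. Both players follow their safe strategies until one of them deviates, and then the other switches to its punishing strategy. Suppose a player first deviates at a history where its security level is $v$. Without deviating, its remaining cost is at most $v$. After deviating, it pays at least the cost of the chosen edge plus its security level at the next history, and this sum is at least $v$. So the profile is a Nash equilibrium.

(b) Count the used edges separately for each bundle and each cost. The refined configuration determines the subgame, up to renaming parallel edges of equal cost. There are $|E|^{O(k^2d)}$ refined configurations, and backward induction over them gives *spe-conn*.

(c) Group the positive costs by the intervals $[(1+\varepsilon)^j,(1+\varepsilon)^{j+1})$. Replace each cost by the least cost in its group. Each bundle then has $O(\varepsilon^{-1}\log C)$ different costs, and we compute a subgame perfect equilibrium as in (b). Every true remaining cost lies between its rounded value and $1+\varepsilon$ times that value. Hence the profile is $(1+\varepsilon)$-perfect for the true costs. ∎

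For fixed $k$ and $\varepsilon$ and polynomially bounded costs, part (c) takes quasi-polynomial time. So for $\rho>1$, Theorem 4(b) needs superpolynomial costs unless all of PSPACE can be decided in quasi-polynomial time.

## 5. Conclusion

We have shown that Shortest Connection Game is PSPACE-complete even when the vertex set is fixed and only the multiplicities and costs of edges vary. On such directed multigraphs, cooperative play, worst-case play and a Nash equilibrium are all easy to compute. The hardness comes from the requirement that threats be credible, which makes the identity of the unused edges matter and not just their number. The same card games give hardness for undirected graphs and for cactus graphs of bounded treedepth.

Our constants are large, especially in Theorem 6, and we have not tried to reduce them. It would be interesting to know the least number of vertices for which the game is hard. We also leave open whether it is hard on undirected multigraphs with a fixed number of vertices, and whether Theorem 8(c) can be improved to polynomial time for polynomially bounded costs.

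## References

[1] H. L. Bodlaender. Complexity of path-forming games. *Theoretical Computer Science* 110 (1993), 215–245.

[2] T. Brihaye, V. Bruyère, A. Goeminne, J.-F. Raskin, M. van den Bogaard. The complexity of subgame perfect equilibria in quantitative reachability games. *Logical Methods in Computer Science* 16(4) (2020), 8:1–8:43.

[3] A. Darmann, U. Pferschy, J. Schauer. The Shortest Connection Game. arXiv:1511.07847, 2015.

[4] A. Darmann, U. Pferschy, J. Schauer. On the Shortest Path Game. *Discrete Applied Mathematics* 217 (2017), 3–18.

[5] A. Dixit. The role of investment in entry-deterrence. *The Economic Journal* 90 (1980), 95–106.

[6] A. S. Fraenkel, S. Simonson. Geography. *Theoretical Computer Science* 110 (1993), 197–214.

[7] T. K. Høivik, E. R. Vågset. Edge Geography is XNLP-hard for pathwidth and in XP for tree-partition width. arXiv:2607.03189, 2026.

[8] J. Moore, R. Repullo. Subgame perfect implementation. *Econometrica* 56 (1988), 1191–1220.

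[9] Y. Okada. The complexity of Undirected Partizan Edge Geography. arXiv:2609.18330, 2026.

[10] T. J. Schaefer. On the complexity of some two-person perfect-information games. *Journal of Computer and System Sciences* 16 (1978), 185–225.

[11] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. *Proceedings of the 5th ACM Symposium on Theory of Computing* (1973), 1–9.

[12] F. Thuijsman, T. E. S. Raghavan. Perfect information stochastic games and related classes. *International Journal of Game Theory* 26 (1997), 403–408.
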